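# Geometric Improvement in Online Imitation Learning: The Bias Determines the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) alternates between deploying a policy and retraining it on expert labels. For misspecified policy classes, the standard guarantees improve polynomially in the number $N$ of rounds and worsen as the class grows. We show that the optimal speed is geometric, with a ratio set by the bias of the class and not by its size. Suppose that some policy in the class has expected cumulative imitation loss at most $K$ over any remainder of an episode. Using expert takeovers, we obtain excess loss $(K/(1+K))^{\Omega(N)}$, plus a sampling error that a polynomial batch makes negligible. The loss must dominate the squared Hellinger distance to the expert, as the zero-one loss does. No convexity, realizability or coverage is needed. We prove a matching lower bound and determine the minimax number of rounds up to universal constants. For $K\ge1$ and horizon $H$, reaching excess loss $\varepsilon$ takes $\Theta(\min\{H,K\log(1/\varepsilon)\})$ rounds.

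## 1 INTRODUCTION

Imitation learning (IL) trains a policy from the decisions of an expert. A learner that cannot represent the expert exactly will make mistakes, and these lead it to states that the demonstrations never showed. Online IL [Ross et al., 2011] responds by working in rounds: deploy the current policy, have the expert label the visited states, and retrain. Episodes within a round can be collected in parallel, but the rounds must follow one another.

Very few rounds often suffice. Yan, Boots and Cheng [2021] set out to explain this, pointing to a driving policy learned in three rounds [Pan et al., 2018]. For convex, smooth and non-negative losses, they proved a rate of $\tilde O(1/N+\sqrt{\xi/N})$, where $\xi$ is the bias of the policy class. Their insight is that a small bias makes learning faster as well as more accurate. However, the rate remains polynomial, grows with the radius of the class, and excludes neural networks. They suggested that algorithms designed around a small bias might do better.

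We determine how much better. The relevant quantity is the loss that a good policy in the class accumulates over an episode. With discrete actions, this is its number of mistakes. *A constant number of rounds per unavoidable mistake is necessary and sufficient to halve the worst-case excess loss*, regardless of the size of the class.

More precisely, suppose that the expected number of mistakes remaining after any point of an episode is at most $K$, apart from an exceptional part of total expectation $b$ (Definition 1). For $N\le H/16$ and polynomial batches, we show that the optimal excess loss, up to sampling error, is

$$
\Big(\frac{K}{1+K}\Big)^{\Theta(N)}+\Theta\Big(\min\Big\{1,\frac bN\Big\}\Big).
$$

The excess is measured against the bias on the learner's own states, as in Yan et al. The upper bound holds with high probability for every finite class, and extends to neural networks by discretization. For convex, smooth and non-negative losses, we also obtain a dimension-free geometric rate with gradient descent.

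Our algorithm lets the expert take over partway through some training episodes. We prove that some such access is necessary. The main difficulty is that the expert is absent at test time, so the learned policy cannot tell when it has erred and left the states it was trained on. We construct an observable substitute for this event, and charge each of its occurrences to the loss of *every* policy in the class. All proofs are in the Appendix.

## 2 BACKGROUND: ONLINE IL

### 2.1 Policy Optimization

Consider an unknown Markov decision process (MDP) with episodes $s_1,a_1,\dots,s_H,a_H$. States include the time index. The expert $\pi_{\mathrm e}$ and the members of a class $\Pi$ are Markov policies, with densities $\pi(a|s)$ relative to a common $\sigma$-finite measure. An imitation loss $\ell(s,\pi)\in[0,1]$ compares $\pi$ with the expert at $s$. A *label* at $s$ reveals $\pi_{\mathrm e}(\cdot|s)$ and $\ell(s,\cdot)$. For a deterministic expert and the zero-one loss, a label is just the expert's action.

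A *switching policy* $\hat\pi$ chooses some $\pi_h\in\Pi$ at each step and samples $a_h\sim\pi_h(\cdot|s_h)$. It may use the history and its own randomness, but not the expert. Define

$$
L(\hat\pi)=\frac1H\,\mathbb E_{\hat\pi}\sum_{h}\ell(s_h,\pi_h),\qquad
l_{\hat\pi}(\pi)=\frac1H\,\mathbb E_{\hat\pi}\sum_{h}\ell(s_h,\pi),\qquad
\xi(\hat\pi)=\inf_{\pi\in\Pi}l_{\hat\pi}(\pi).
$$

We call $\xi(\hat\pi)$ the *bias* and $L(\hat\pi)-\xi(\hat\pi)$ the *excess loss*.

A small $L$ implies good task performance. Suppose that using $\pi$ for one step at $s$ raises the expert's cost-to-go by at most $u\,\ell(s,\pi)$. Then the total cost of $\hat\pi$ exceeds the expert's by at most $uHL(\hat\pi)$ [Ross et al., 2011].

### 2.2 Online IL Algorithms

In each of $N$ rounds, the learner commits to a rule for acting, runs $M$ independent episodes with it, and receives labels for the visited states. After the last round it outputs a switching policy.

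The rule may pass control to the expert for the rest of an episode, which we call a *takeover*. AggreVaTe [Ross and Bagnell, 2014] uses takeovers, and DAgger's mixed rollouts also let the expert act.

### 2.3 Guarantees of Online IL

The usual reduction makes one update of an online learner per round. If $\hat\pi$ picks one iterate uniformly at the start of the episode, its excess loss is the average regret. Ross et al. [2011] bound this by $\tilde O(1/N)$ under strong convexity. For convex, $\alpha$-smooth and non-negative (CSN) losses on a set of radius $R$, the high-probability bound of Yan et al. [2021] has the form

$$
\tilde O\Big(\frac{\alpha R^2}{N}+\sqrt{\frac{\alpha R^2\bar\xi}{N}}\Big),\tag{1}
$$

where $\bar\xi$ bounds the sampled and expected biases.

Faster convergence is known under strong convexity together with stability conditions or predictive models [Cheng et al., 2019, 2020]. Li and Zhang [2022] study the number of rounds for misspecified finite classes. They reach regret $\varepsilon$ in $O(1/\varepsilon)$ rounds, with problem-dependent factors.

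Two classical methods use a number of rounds that does not depend on the class. Forward training [Ross and Bagnell, 2010] learns one time step per round and takes $H$ rounds. Behavior cloning takes one round and suffices when $\pi_{\mathrm e}\in\Pi$ [Foster et al., 2024]. Our results describe the range between them.

## 3 GEOMETRIC BIAS-DEPENDENT RATES

Throughout, $C\ge1$ is a universal constant, which we have not optimized.

### 3.1 Setup and Assumptions

**Assumption 1.** There is $\beta\ge1$ such that, for all states $s$ and all $\pi\in\Pi$,

$$
d(s,\pi):=1-\int\sqrt{\pi(a|s)\,\pi_{\mathrm e}(a|s)}\,da\;\le\;\beta\,\ell(s,\pi).
$$

This holds with $\beta=1$ for the zero-one, total variation and squared Hellinger losses. Section 4 treats squared errors. We assume nothing about the dynamics.

The average bias does not record how loss is spread across episodes. The next definition does.

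**Definition 1 (Remaining bias).** A policy $\pi\in\Pi$ has *remaining bias $(K,b)$ along $\hat\pi$* if

$$
\mathbb E_{\hat\pi}\sum_{h>\tau}\ell(s_h,\pi)\le K\,\mathbb P_{\hat\pi}(\tau<H)+b
$$

for every stopping time $\tau\in\{0,\dots,H\}$. The event $\{\tau=t\}$ may depend on the history through $a_t$ and on the randomness that $\hat\pi$ has used so far.

The policy has *uniform bias $K$* if $\mathbb E[\sum_{h>t}\ell(s_h,\pi)\mid\text{history through }a_t]\le K$ for every $t\ge0$, every history and every way of continuing.

Uniform bias $K$ implies remaining bias $(K,0)$ along every policy. Remaining bias itself imposes no restriction on the problem. If $X=\sum_h\ell(s_h,\pi)$, then $\pi$ has remaining bias $(K,\mathbb E_{\hat\pi}(X-K)_+)$ for every $K\ge0$. In particular, it has remaining bias $(0,H\,l_{\hat\pi}(\pi))$.

### 3.2 The Algorithm

We divide an episode into *stages* of random length. For a stage that starts after step $t$, let

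$$
w_h^\pi=\prod_{j=t+1}^h\pi(a_j|s_j),\qquad w_t^\pi=1,
$$

and write $w^{\mathrm e}$ for the expert's product. With $\min\emptyset=\infty$ and $h$ ranging over $t<h\le H$, define

$$
\tau(v,\sigma)=H\wedge\min\{h:w_h^v>4w_h^\sigma\},\qquad
T_\pi=\min\{h:w_h^\pi>2w_h^{\mathrm e}\ \text{ or }\ w_h^{\mathrm e}>2w_h^\pi\}.
$$

The *handover time* $\tau(v,\sigma)$ can be computed without the expert. The *departure time* $T_\pi$ needs labels, and is used only in training and in the analysis.

Stage $i$ is specified by two distributions $\mathsf V_i$ and $\mathsf D_i$ over Markov policies. Starting after step $t=\tau_{i-1}$, with $\tau_0=0$, it independently draws an *actor* $v\sim\mathsf V_i$ and a *draft* $\sigma\sim\mathsf D_i$. It then runs $v$ through step $\tau_i=\tau(v,\sigma)$. If $t=H$, the stage is empty.

> **Algorithm 1: Staged online IL with $N=2n$ rounds**
>
> For $i=1,\dots,n$:
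>
> 1. **Takeover round.** Collect $M$ episodes that run stages $1,\dots,i-1$ and then let the expert finish. Fit $\mathsf D_i$ to them as described below.
> 2. **Draft round.** Collect $M$ episodes. Episode $k$ runs stages $1,\dots,i-1$ and then lets a fresh $\sigma_k\sim\mathsf D_i$ finish.
> 3. **Replay, without interaction.** Start a fresh online learner. For $k=1,\dots,M$, take its proposal $v_k$ and give it the following loss, computed on episode $k$ of the draft round:
> $$
> g_k(\pi)=\frac1{4H}\sum_{h=\tau_{i-1}+1}^{\tau(v_k,\sigma_k)}\frac{w^{v_k}_{h-1}}{w^{\sigma_k}_{h-1}}\;\ell(s_h,\pi).\tag{2}
> $$
> Let $\mathsf V_i$ be uniform on $v_1,\dots,v_M$.
>
> Output the policy $\hat\pi$ that runs stages $1,\dots,n$ and then any fixed member of $\Pi$.

The weights in (2) are at most 4, so $g_k$ takes values in $[0,1]$. The algorithm does not need to know $K$, $b$ or $\beta$. The next two subsections specify the online learner and the rule for fitting drafts.

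### 3.3 Rate in Expectation

We begin with the losses studied by Yan et al. Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is a closed convex subset of a Hilbert space with diameter at most $R$. Suppose each $\theta\mapsto\ell(s,\pi_\theta)$ extends to a convex, $\alpha$-smooth, non-negative function on the whole space.

Fix $\gamma\in(0,1]$, and let the online learner be projected gradient descent with stepsize $\gamma/(4\alpha)$. To fit the draft, run another copy of it over the takeover episodes. When this copy proposes $\sigma'_k$, give it the following loss from episode $k$:

$$
f_k(\pi)=\frac1H\sum_{h=\tau_{i-1}+1}^{T_{\sigma'_k}\wedge H}\ell(s_h,\pi).\tag{3}
$$

Let $\mathsf D_i$ be uniform on its proposals. The whole algorithm takes $NM$ gradient steps.

**Theorem 1.** *Suppose that Assumption 1 holds, the losses are CSN, and $\pi^\star\in\Pi$ has uniform bias $K$. With $\kappa=C\beta K(1+\beta K)$,*

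$$
\mathbb E\,L(\hat\pi)\le(1+\gamma)\,\mathbb E\,l_{\hat\pi}(\pi^\star)+3\Big(\frac{\kappa}{1+\kappa}\Big)^{N/4}+\frac{C\,\big(N+\beta H(1+\beta K)\big)\,\alpha R^2}{\gamma M}.
$$

Compared with (1), the dependence on rounds is now geometric, and $\alpha R^2$ affects only the batch size.

### 3.4 Rate in High Probability

Our main result removes convexity, smoothness and uniform bias. It also replaces $K(1+\beta K)$ by the optimal $K$.

Let $\Pi$ be finite. The online learner is exponential weights with rate $\gamma\in(0,1]$, which proposes $v_k(\pi)\propto\exp(-\gamma\sum_{j<k}g_j(\pi))$. We run such an actor by drawing a fresh member of $\Pi$ at every step. Its action density and its loss are the corresponding averages. Since $d$ is convex in the action distribution, these actors also satisfy Assumption 1.

To fit the draft, run exponential weights with rate 1 over the takeover episodes. When it proposes the distribution $q_k$, give it the following loss from episode $k$:

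$$
f_k(\pi)=\mathbb P_{\sigma\sim q_k}\big(T_\pi\le T_\sigma\wedge H\big).\tag{4}
$$

A policy is thus penalized for departing from the expert no later than a random competitor. Set $\mathsf D_i=\frac1M\sum_kq_k$. A draft is a single member of $\Pi$, drawn once per stage.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\delta\in(0,1)$ and $\iota=\log(2N|\Pi|/\delta)$. With probability at least $1-\delta$,*

$$
L(\hat\pi)\le(1+7\gamma)\,\xi(\hat\pi)+3\Big(\frac{C\beta K}{1+C\beta K}\Big)^{N/4}+\frac{C\beta b}{N}+\frac{C(N+\beta H)\,\iota}{\gamma M}
$$

*simultaneously for all $K,b\ge0$ such that some member of $\Pi$ has remaining bias $(K,b)$ along $\hat\pi$. If $N\ge2H$, the two middle terms can be omitted.*

The middle terms do not involve $\gamma$. The coefficient of the bias can therefore be brought arbitrarily close to one without extra rounds. Let $\Delta=(N+\beta H)\iota/M$, and let $\bar\xi$ be an upper bound on the bias. Choosing $\gamma=\min\{1,\sqrt{\Delta/\bar\xi}\}$ gives a sampling error of $O(\Delta+\sqrt{\bar\xi\Delta})$. The form of (1) thus reappears as a rate in the batch size.

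### 3.5 Optimality

The lower bound allows a stronger learner than Section 2.2 does. During training, its rule may see each label before acting and may adapt arbitrarily within an episode. Its output may be any policy that does not consult the expert. The only restriction is that episodes in the same round do not communicate.

**Theorem 3.** *Let $\beta\ge1$, $1\le N\le H/16$, and let $K,b\ge0$ be not both zero. Put*

$$
\Gamma=\max\Big\{\Big(\frac{\beta K}{1+\beta K}\Big)^{3N},\ \min\Big\{1,\frac{\beta b}{5N}\Big\}\Big\}.
$$

*For every integer $Q\ge400NMH/\Gamma$, there is a class with $\log|\Pi|=(N+1)H\log Q$ and the following property. For every learner using $N$ rounds of $M$ episodes, there is a problem satisfying Assumption 1 in which a member of $\Pi$ has remaining bias $(K,b)$ along every policy, and*

$$
\mathbb E\,[L(\hat\pi)-\xi(\hat\pi)]\ge\Gamma/25.
$$

*If the learner cannot use the expert during episodes, the statement holds with $\Gamma=1$, even for problems with $\pi_{\mathrm e}\in\Pi$.*

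Consider all finite-class problems that satisfy Assumption 1 and in which some member of $\Pi$ has remaining bias $(K,b)$ along every policy. Let $N^\star(\varepsilon)\ge1$ be the least number of rounds that guarantees expected excess loss at most $\varepsilon$ on these problems, with $M=\mathrm{poly}(H,\beta,1/\varepsilon,\log|\Pi|)$.

**Corollary 1.** *For $\varepsilon\le1/625$, with universal implied constants,*

$$
N^\star(\varepsilon)=\Theta\left(\min\left\{H,\ 1+\frac{\beta b}{\varepsilon}+\frac{\log(1/\varepsilon)}{\log\big(1+1/(\beta K)\big)}\right\}\right).
$$

*The last fraction is read as zero when $K=0$.*

| Result | Setting | Rounds for excess loss $\varepsilon$ | Expert must act |
|---|---|---|---|
| Ross and Bagnell [2010] | General | $H$ | No |
| Ross et al. [2011] | Strongly convex | $\tilde O(1/\varepsilon)$ | No |
| Yan et al. [2021] | CSN | $\tilde O(\alpha R^2(1/\varepsilon+\bar\xi/\varepsilon^2))$ | No |
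| Li and Zhang [2022] | Finite class, separator set | $O(1/\varepsilon)$ | No |
| Foster et al. [2024] | Realizable | $1$ | Yes |
| Theorem 1 | CSN, relative to $\pi^\star$ | $O((1+K)^2\log(1/\varepsilon))$ | Yes |
| Theorem 2 | Any finite class | $O((1+K)\log(1/\varepsilon))$ | Yes |

*Table 1: Rounds of interaction. The last two rows take $\beta=1$ and uniform bias $K$, and hide only universal constants. Earlier rows may hide problem-dependent factors.*

**Related Work in Learning.** Several ingredients have precedents.

- Freezing a prefix and training the next piece comes from forward training. Our pieces have learned, random lengths.
- Goel, Pei and Wang [2026] stop a policy when it disagrees with validator policies, and analyze this by exchangeability of stopping times. Their goal is abstention under a change of dynamics. Our handover rule and the symmetry behind (4) are closely related to theirs.
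- The distribution fitted by (4) is an analogue of the von Neumann winner of Dudík et al. [2015].
- Reusing one batch for many updates through importance weights appears in parallel optimization [Carmon et al., 2023]. The word "draft" comes from speculative decoding [Leviathan et al., 2023].
- Our lower bound reveals one hidden object per round, following the pattern of Nemirovski [1994].

The new step is to charge the probability of a handover to every competitor's loss on the learner's own trajectory.

### 3.6 Proof Sketch for Theorem 2

Consider deterministic policies, the zero-one loss and unlimited data. A stage then ends when the actor first disagrees with the draft. Fix any $\pi\in\Pi$. Let $x_i$ and $y_i$ be the expected numbers of mistakes of $\pi$ and of the actor on the states of stage $i$, and let $p_i=\mathbb P(\tau_i<H)$.

Until the handover, any actor visits the same states as the draft. One draft round therefore supports arbitrarily many on-policy updates. The regret can be driven to zero, which gives $y_i\le x_i$. Summing over stages bounds the excess loss by $p_n$.

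At a handover, the actor or the draft has erred. The actor's errors have already been charged to $x_i$. For the draft, (4) ensures that

$$
\mathbb P(\text{the draft errs})\le2\,\mathbb P(\pi\text{ errs no later than the draft}).
$$

On the event on the right, either $\pi$ errs within the stage, or the stage ends earlier through an error of the actor. Hence

$$
p_i\le y_i+2(x_i+y_i)\le5x_i.
$$

On average, each handover uses up a constant fraction of one of $\pi$'s mistakes. If at most $K$ mistakes remain in expectation, then $\sum_{i>j}p_i\le5Kp_j$. Since $p_i$ is non-increasing, it halves every $O(1+K)$ stages.

For stochastic policies, likelihood ratios replace disagreements. Lemma 1 shows that their departures are controlled by the cumulative *squared* Hellinger distance, which keeps the rate free of $H$.

## 4 CASE STUDIES

### 4.1 Imitation Learning with Rare Mistakes

Take discrete actions and the zero-one loss. Suppose that, whatever has happened so far, the next state is one where $\pi^\star$ errs with probability at most $\bar\xi$. Then $\pi^\star$ has uniform bias $K=H\bar\xi$.

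The classical target is an excess loss of $1/H$, or one avoidable mistake per episode. A $1/N$ rate needs order $H$ rounds to reach it. Theorem 2 needs $O((1+K)\log H)$ rounds, and only $O(1+1/c)$ rounds if $K\le H^{-c}$.

If we know only that the average loss of $\pi^\star$ is at most $\bar\xi$ under every policy, then $(K,b)=(0,H\bar\xi)$, and Corollary 1 gives $\Theta(\min\{H,1+H\bar\xi/\varepsilon\})$. So the same bound on the average bias can lead to exponentially different numbers of rounds. Learning is slow when the unavoidable mistakes cluster in rare episodes.

### 4.2 Continuous Control with Neural Networks

Let the expert and the learner be Gaussian with covariance $\varsigma^2I$, and let $z(s)$ be the difference of their means. Then $d=1-\exp(-\|z\|^2/(8\varsigma^2))$. Assumption 1 holds for $\ell=\min\{1,\|z\|^2\}$ with $\beta=\max\{1,1/(8\varsigma^2)\}$. Theorem 1 covers linear and kernel means with bounded features when $\|z\|\le1$ on $\Theta$.

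Now let the mean be a network, such as a deep ReLU network, with $D$ parameters in a ball of radius $R$. Suppose the loss is $G$-Lipschitz in the parameters. An $(\varepsilon'/G)$-net has log-cardinality at most $D\log(1+2RG/\varepsilon')$. Passing to the net raises the bias by at most $\varepsilon'$ and raises $b$ by at most $H\varepsilon'$.

Theorem 2 therefore applies with $\varepsilon'$ of order $\varepsilon/(\beta H)$. A larger network costs more episodes per round, and any reduction in $K$ that it brings lowers the bound on rounds.

## 5 CONCLUSION

With expert takeovers, the remaining bias of the policy class determines the minimax number of rounds of online IL. Under uniform bias the improvement is geometric, and the complexity of the class enters only through the batch size.

These results concern what online IL can achieve, and do not show that unmodified DAgger achieves it. Our output switches among policies and carries memory. The algorithm of Theorem 2 enumerates the class, and its constants are large. Labels must reveal the expert's action distribution, and noiseless continuous actions fall outside Assumption 1. It remains open whether gradient methods can attain the optimal dependence on $K$.

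# Appendices

## A PROOF OF TOOL LEMMAS

In Lemmas 1–3, fix a history through $a_t$ with $t<H$. Write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the continuation by a Markov policy $\pi$, and $\mathbb P^{\mathrm e}$ and $\mathbb E^{\mathrm e}$ for the continuation by the expert. Sums over $h$ start at $t+1$. The policies $\pi,v,\sigma$ all satisfy the inequality of Assumption 1.

Let $m_h$ be the measure on $(s_{t+1},a_{t+1},\dots,s_h,a_h)$ that generates states by the MDP and gives each action the reference measure. The law of this path under $\mathbb P^\pi$ has density $w_h^\pi$ relative to $m_h$.

### A.1 Departure Times

The first lemma is a stopped form of a standard Hellinger computation [cf. Jacod and Shiryaev, 2003].

**Lemma 1.** *Let $\nu\in\{t+1,\dots,H\}$ be a stopping time. For either $\mathbb P\in\{\mathbb P^\pi,\mathbb P^{\mathrm e}\}$ and either $\mathbb E\in\{\mathbb E^\pi,\mathbb E^{\mathrm e}\}$,*

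$$
\mathbb P(T_\pi\le\nu)\le33\beta\;\mathbb E\sum_{h\le\nu\wedge T_\pi}\ell(s_h,\pi).
$$

*Proof.* Put $\zeta=\nu\wedge T_\pi$ and $G_h=\sqrt{w_h^\pi w_h^{\mathrm e}}$. Let $D_h$ be the conditional mean of $d(s_h,\pi)$ given the path through $a_{h-1}$. This function is the same under every policy. The event $\{\zeta\ge h\}$ is determined by that path, so integrating out $a_h$ and $s_h$ gives

$$
\int_{\zeta\ge h}G_h\,dm_h=\int_{\zeta\ge h}G_{h-1}(1-D_h)\,dm_{h-1}.
$$

Split the left side over $\{\zeta=h\}$ and $\{\zeta\ge h+1\}$, and sum over $h$. The sum telescopes to

$$
1-\sum_h\int_{\zeta=h}G_h\,dm_h=\sum_h\int_{\zeta\ge h}G_{h-1}D_h\,dm_{h-1}.\tag{5}
$$

On $\{\zeta\ge h\}$ we have $G_{h-1}\le\sqrt2\min\{w^\pi_{h-1},w^{\mathrm e}_{h-1}\}$. Hence the right side of (5) is at most $\sqrt2\beta\,\mathbb E\sum_{h\le\zeta}\ell(s_h,\pi)$.

The left side of (5) equals

$$
\frac12\sum_h\int_{\zeta=h}\Big(\sqrt{w_h^\pi}-\sqrt{w_h^{\mathrm e}}\Big)^2dm_h.
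$$

On $\{\zeta=h=T_\pi\}$, the integrand is at least $(1-2^{-1/2})^2\max\{w_h^\pi,w_h^{\mathrm e}\}$. So the left side is at least $\frac12(1-2^{-1/2})^2\,\mathbb P(T_\pi\le\nu)$. Finally, $2\sqrt2/(1-2^{-1/2})^2<33$. ∎

### A.2 One Stage

Fix $v,\sigma,\pi$, and let

$$
\tau=\tau(v,\sigma),\qquad y=\mathbb E^v\sum_{h\le\tau}\ell(s_h,v),\qquad x=\mathbb E^v\sum_{h\le\tau}\ell(s_h,\pi).
$$

**Lemma 2 (Replay).** *For every bounded function $\psi$,*

$$
\mathbb E^\sigma\sum_{h\le\tau}\frac{w^v_{h-1}}{w^\sigma_{h-1}}\,\psi(s_h)=\mathbb E^v\sum_{h\le\tau}\psi(s_h).
$$

*Proof.* The event $\{h\le\tau\}$ is determined by the path through $a_{h-1}$. On it, $w^v_{h-1}\le4w^\sigma_{h-1}$, so $w^v_{h-1}$ vanishes wherever $w^\sigma_{h-1}$ does. The law of $s_h$ given that path does not depend on the policy. Changing measure in each summand gives the identity. ∎

**Lemma 3 (Charging).**

- *(a) $\mathbb P^v(\tau<H)\le33\beta y+2\,\mathbb P^{\mathrm e}(T_\sigma\le H)$.*
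- *(b) $\mathbb P^{\mathrm e}(T_\pi\le T_\sigma\wedge H)\le33\beta y+66\beta x$.*
- *(c) If $\pi$ has uniform bias $K$, then $\mathbb E^{\mathrm e}\sum_{h\le T_\sigma\wedge H}\ell(s_h,\pi)\le2x+33\beta Ky$.*

*Proof.* We use three facts. First, Lemma 1 gives

$$
\max\{\mathbb P^v(T_v\le\tau),\ \mathbb P^{\mathrm e}(T_v\le\tau)\}\le33\beta y.\tag{6}
$$

Second, $w^{\mathrm e}_{h-1}\le2w^v_{h-1}$ on $\{h\le\tau\wedge T_v\}$, so

$$
\mathbb E^{\mathrm e}\sum_{h\le\tau\wedge T_v}\ell(s_h,\pi)\le2x.\tag{7}
$$

Third, on every path,

$$
\tau<T_v\quad\Longrightarrow\quad T_\sigma\wedge H\le\tau.\tag{8}
$$

This is immediate if $\tau=H$. Otherwise $4w^\sigma_\tau<w^v_\tau\le2w^{\mathrm e}_\tau$, which implies $T_\sigma\le\tau$.

For (a), consider the event $\{\tau<H,\ \tau<T_v\}$. On it, $w^v_\tau\le2w^{\mathrm e}_\tau$, and $T_\sigma\le H$ by (8). Its $\mathbb P^v$-probability is therefore at most $2\,\mathbb P^{\mathrm e}(T_\sigma\le H)$. The rest of $\{\tau<H\}$ is covered by (6).

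For (b), implication (8) gives

$$
\{T_\pi\le T_\sigma\wedge H\}\subseteq\{T_v\le\tau\}\cup\{T_\pi\le\tau\wedge T_v\}.
$$

Bound the first event by (6). Bound the second by Lemma 1 with $\nu=\tau\wedge T_v$, followed by (7).

For (c), implication (8) gives

$$
\sum_{h\le T_\sigma\wedge H}\ell(s_h,\pi)\le\sum_{h\le\tau\wedge T_v}\ell(s_h,\pi)+\mathbf 1\{T_v\le\tau\}\sum_{h>T_v}\ell(s_h,\pi).
$$

Take expectations under the expert. Use (7) for the first sum. For the second, condition on the history through step $T_v$, and use uniform bias and (6). ∎

### A.3 Geometric Decay

**Lemma 4.** *Let $1\ge p_0\ge\dots\ge p_n\ge0$, and let $x_1,\dots,x_n,A,K,b,\eta\ge0$. Suppose that*

$$
p_i\le Ax_i+\eta\quad(1\le i\le n),\qquad \sum_{i>j}x_i\le Kp_j+b\quad(0\le j\le n).
$$

*Then, with $\kappa=AK$ and $\rho=\kappa/(1+\kappa)$,*

$$
p_n\le3\rho^{n/2}+2Ab/n+3\eta.
$$

*Proof.* If $n<\kappa$, then $\rho^{n/2}\ge e^{-n/(2\kappa)}>1/3$ and the claim is trivial. Assume $n\ge\kappa$.

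Put $S_j=\sum_{i>j}x_i$ and $b'=b+K\eta$. For $j\ge1$, the hypotheses give $S_j\le\kappa(S_{j-1}-S_j)+b'$. Equivalently, $S_j-b'\le\rho(S_{j-1}-b')$. Since $S_0-b'\le K$, we obtain $S_j\le b'+K\rho^j$.

Take $j=\lfloor n/2\rfloor$. By monotonicity, $(n-j)p_n\le AS_j+(n-j)\eta$. Using $\kappa\rho^j=(1+\kappa)\rho^{j+1}$,

$$
p_n\le\frac{(1+\kappa)\rho^{j+1}+Ab+\kappa\eta}{n-j}+\eta.
$$

The claim follows from $j+1\ge n/2$, $n-j\ge\max\{1,n/2\}$ and $\kappa\le n$. ∎

### A.4 Exponential Weights

The next lemma combines the analysis of Freund and Schapire [1997] with martingale Chernoff bounds. We extend functions on $\Pi$ linearly to distributions on $\Pi$.

**Lemma 5.** *Let $g_1,\dots,g_M:\Pi\to[0,1]$ be adapted random functions, and let $\bar g_k$ be the conditional mean of $g_k$ given the past. Let $q_k$ be the exponential weights iterates with rate $\gamma\in(0,1]$. With probability at least $1-\delta/N$, for all $\pi\in\Pi$,*

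$$
\sum_k\bar g_k(q_k)\le(1+7\gamma)\sum_k\bar g_k(\pi)+10\iota/\gamma.
$$

*Proof.* For $Z\in[0,1]$ and real $\lambda$, convexity gives $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$. We also have $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ and $e^\gamma-1\le\gamma(1+\gamma)$.

The total weight $\sum_\pi\exp(-\gamma\sum_{j<k}g_j(\pi))$ starts at $|\Pi|$. Step $k$ multiplies it by at most $\exp(-(1-e^{-\gamma})g_k(q_k))$. Comparing its final value with the weight of $\pi$ gives

$$
\sum g_k(q_k)\le(1+\gamma)\sum g_k(\pi)+2\iota/\gamma.
$$

Now apply Markov's inequality to the exponential supermartingales with $\lambda=-\gamma$ and $\lambda=\gamma$. Each of the following fails with probability at most $e^{-\iota}$:

$$
\sum\bar g_k(q_k)\le(1+\gamma)\sum g_k(q_k)+2\iota/\gamma,\qquad
\sum g_k(\pi)\le(1+\gamma)\sum\bar g_k(\pi)+\iota/\gamma.
$$

Take a union bound over these $|\Pi|+1$ events. Chain the three inequalities and use $(1+\gamma)^3\le1+7\gamma$. ∎

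## B PROOF OF THEOREM 1

### B.1 Decomposition

This step is shared by both upper bounds. Fix the outcome of training. For a fresh episode of $\hat\pi$, define

$$
p_i=\mathbb P_{\hat\pi}(\tau_i<H),\qquad
x_i(\pi)=\mathbb E_{\hat\pi}\sum_{\tau_{i-1}<h\le\tau_i}\ell(s_h,\pi),\qquad
y_i=\mathbb E_{\hat\pi}\sum_{\tau_{i-1}<h\le\tau_i}\ell(s_h,\pi_h).
$$

Since losses lie in $[0,1]$,

$$
L(\hat\pi)\le\frac1H\sum_iy_i+p_n,\qquad \sum_ix_i(\pi)\le H\,l_{\hat\pi}(\pi).\tag{9}
$$

If $\pi$ has remaining bias $(K,b)$ along $\hat\pi$, then applying Definition 1 to $\tau_j$ gives

$$
\sum_{i>j}x_i(\pi)\le Kp_j+b.\tag{10}
$$

Write $\mathbb P_i^{\mathrm e}$ and $\mathbb E_i^{\mathrm e}$ for the experiment that runs stages $1,\dots,i-1$, draws $\sigma\sim\mathsf D_i$, and lets the expert finish.

Lemmas 1–3 hold for every starting history and every pair $(v,\sigma)$. We may therefore average them over the history at $\tau_{i-1}$ and over $\mathsf V_i\otimes\mathsf D_i$. This turns $x$, $y$ and $\mathbb P^v(\tau<H)$ into $x_i(\pi)$, $y_i$ and $p_i$. Episodes with $\tau_{i-1}=H$ contribute zero to every term.

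### B.2 Upper Bound of the Regret

The functions (2) and (3) are non-negative combinations of CSN losses with total weight at most one. They are therefore convex, $\alpha$-smooth and non-negative. Any such function satisfies $\|\nabla g\|^2\le4\alpha g$ [Srebro et al., 2010; Yan et al., 2021, Lemma 1].

On any sequence of convex functions, projected gradient descent with stepsize $\lambda$ has regret at most $R^2/(2\lambda)+\frac\lambda2\sum_k\|\nabla g_k(v_k)\|^2$ [Zinkevich, 2003]. Set $\lambda=\gamma/(4\alpha)$, rearrange, and use $1/(1-\gamma/2)\le1+\gamma$. This gives

$$
\sum_kg_k(v_k)\le(1+\gamma)\sum_kg_k(\pi^\star)+4\alpha R^2/\gamma.\tag{11}
$$

The same bound holds for the functions $f_k$ and their iterates $\sigma'_k$.

For the rest of this appendix, all quantities are also averaged over training. Put $x_i=x_i(\pi^\star)$ and $\eta_0=H\alpha R^2/(\gamma M)$. Given the earlier rounds, each iterate is independent of the episode on which it is evaluated. Taking expectations in (11) and applying Lemma 2 gives

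$$
y_i\le(1+\gamma)x_i+16\eta_0.\tag{12}
$$

Taking expectations in the bound for $f_k$ and applying Lemma 3(c) gives

$$
\mathbb E_i^{\mathrm e}\sum_{\tau_{i-1}<h\le T_\sigma\wedge H}\ell(s_h,\sigma)\le2(2x_i+33\beta Ky_i)+4\eta_0.\tag{13}
$$

### B.3 Putting Things Together

By Lemma 1 with $\nu=H$, the probability $\mathbb P_i^{\mathrm e}(T_\sigma\le H)$ is at most $33\beta$ times the left side of (13). Lemma 3(a) and (12) then give

$$
p_i\le33\beta y_i+66\beta\,(4x_i+66\beta Ky_i+4\eta_0)\le C\beta(1+\beta K)(x_i+\eta_0).
$$

Inequality (10) holds with $b=0$, and it is preserved by averaging over training. Apply Lemma 4 with $A=C\beta(1+\beta K)$ and $\eta=A\eta_0$. Substituting its conclusion and (12) into (9) gives

$$
\mathbb E\,L(\hat\pi)\le(1+\gamma)\,\mathbb E\,l_{\hat\pi}(\pi^\star)+\frac{16n\eta_0}{H}+3\Big(\frac{AK}{1+AK}\Big)^{n/2}+3A\eta_0.
$$

Since $n=N/2$, this proves the theorem after enlarging $C$. ∎

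## C PROOF OF THEOREM 2

We use the notation of Appendix B.1, without averaging over training. Apply Lemma 5 to each round, conditionally on the earlier rounds. With probability at least $1-\delta$, all $N$ conclusions hold. We work on this event.

### C.1 Upper Bound of the Actor's Loss

Given the earlier rounds, $v_k$ depends only on episodes $1,\dots,k-1$ of the draft round. Lemma 2 therefore shows that

$$
\frac1M\sum_k\bar g_k(\pi)=\frac{x_i(\pi)}{4H},\qquad \frac1M\sum_k\bar g_k(v_k)=\frac{y_i}{4H}.
$$

The second identity also uses the fact that the actor's fresh draw at step $h$ is independent of $s_h$ and of the event $\{h\le\tau_i\}$. By Lemma 5, for every $\pi\in\Pi$,

$$
y_i\le(1+7\gamma)\,x_i(\pi)+\frac{40H\iota}{\gamma M}.\tag{14}
$$

### C.2 Upper Bound of the Handover Probability

Fix a takeover episode, and draw $\pi'$ and $\sigma$ independently from $q_k$. If $T_\sigma\le H$, at least one of the events

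$$
\{T_{\pi'}\le T_\sigma\wedge H\},\qquad\{T_\sigma\le T_{\pi'}\wedge H\}
$$

occurs. By symmetry, each has probability $f_k(q_k)$. Hence $\mathbb P_{\sigma\sim q_k}(T_\sigma\le H)\le2f_k(q_k)$.

Take conditional means, average over $k$, and apply Lemma 5 with rate 1. For every $\pi\in\Pi$,

$$
\mathbb P_i^{\mathrm e}(T_\sigma\le H)\le16\,\mathbb P_i^{\mathrm e}(T_\pi\le T_\sigma\wedge H)+20\iota/M.
$$

Parts (a) and (b) of Lemma 3 now give

$$
p_i\le33\beta y_i+32\big(33\beta y_i+66\beta x_i(\pi)\big)+40\iota/M.
$$

Combining this with (14) and $\gamma\le1$, we obtain for every $i$ and every $\pi\in\Pi$

$$
p_i\le A\,x_i(\pi)+\eta,\qquad A=10824\,\beta,\qquad\eta=\frac{(43560\,\beta H+40)\,\iota}{\gamma M}.\tag{15}
$$

### C.3 Putting Things Together

Use (14) with a minimizer of $l_{\hat\pi}$, and substitute into (9):

$$
L(\hat\pi)\le(1+7\gamma)\,\xi(\hat\pi)+\frac{40n\iota}{\gamma M}+p_n.
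$$

Now take any $\pi\in\Pi$ with remaining bias $(K,b)$ along $\hat\pi$. By (10), (15) and Lemma 4,

$$
p_n\le3\Big(\frac{AK}{1+AK}\Big)^{N/4}+\frac{4Ab}{N}+3\eta.
$$

The two displays prove the bound. The event on which they hold does not depend on $\pi$, $K$ or $b$. Finally, every stage that starts before the end of the episode takes at least one step, so $p_n=0$ when $n\ge H$. ∎

## D PROOF OF THEOREM 3 AND COROLLARY 1

### D.1 Construction

Let $B=\lfloor H/4\rfloor$ and $\lambda=N/B$. Since $H\ge16N$, we have $B\ge H/5$ and $\lambda\le1/4$. For parameters $\rho,\phi\in(0,1]$ chosen below, put $r=\lambda\rho$ and $\mu=\lambda(1-\rho)$.

**States and actions.** A state consists of a step $h$, a level $j\in\{0,\dots,N\}$, a *live* bit, and a tag $(u,u')\in[Q]\times[0,1)$. The tag is drawn uniformly and afresh at every step. The actions are $\{0,1,\dots,Q\}$.

**Hidden parameters.** Draw keys $\theta_{j,h}\in[Q]$ and shifts $\omega_{h,u}\in[0,1)$ independently and uniformly. A state is *marked* if it is live and $(u'+\omega_{h,u})\bmod1<r$. For each fixed $\omega$, a fresh live state is marked with probability exactly $r$.

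**Dynamics.** An episode starts at level 0, and is live with probability $\phi$. After each step, the live bit is permanently switched off with probability $\mu$, independently of everything else. The level rises by one exactly when $j<N$, the state is marked, and the action is the key $\theta_{j,h}$. Otherwise it stays the same.

**Policies and loss.** The class $\Pi$ consists of all maps from $(j,h)$ to $[Q]$, so $\log|\Pi|=(N+1)H\log Q$. Let $\pi_\theta\in\Pi$ always play the key. The expert plays 0 at marked states and the key elsewhere. Disagreeing with the expert costs $1/\beta$ at marked states and 1 elsewhere. Assumption 1 holds.

We use whichever of the following choices attains $\Gamma$.

1. Take $\phi=1$ and $\rho=\beta K/(1+\beta K)$. After any history, the expected number of future marked states is at most $r/\mu=\beta K$. So $\pi_\theta$ has uniform bias $K$.
2. Take $\rho=1$ and $\phi=\min\{1,\beta b/(5N)\}$. Under any policy, the expected total loss of $\pi_\theta$ is $\phi\lambda H/\beta\le5N\phi/\beta\le b$.

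In both cases, $\pi_\theta$ has remaining bias $(K,b)$ along every policy, and $\phi\rho^{3N}=\Gamma$.

### D.2 A Modified Experiment

Train the learner and run its output for one test episode. Let $Z\in[-1,1]$ be its average loss minus the average loss of $\pi_\theta$ on that episode. Since $\xi(\hat\pi)\le l_{\hat\pi}(\pi_\theta)$, it suffices to show that $\mathbb EZ\ge\Gamma/25$. Some fixed $(\theta,\omega)$ then gives the required problem.

We make two changes to this experiment.

First, in round $i$ we cap the level at $i-1$. Under these caps, the data from earlier rounds are independent of the keys of level $i-1$. Within an episode, steps before $h$ do not involve $\theta_{i-1,h}$. The label at a marked state is 0, so it does not reveal the key either. An action at a marked state of level $i-1$ therefore equals the key with probability at most $1/Q$. The probability that any cap ever blocks a transition is at most $NMH/Q$.

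Second, the test episode uses an independent copy of the shifts $\omega$. This can be coupled to have no effect unless a pair $(h,u)$ from the test episode also appeared in training. That event has probability at most $NMH/Q$.

The two experiments thus agree except with probability $2NMH/Q$, and their values of $\mathbb EZ$ differ by at most $4NMH/Q$. The modified experiment has two useful properties:

- The training data, and the states and actions of the test episode, are jointly independent of the keys of level $N$.
- At each test step, a live state is marked according to a fresh Bernoulli$(r)$ coin. This coin is independent of the keys, the live bits, the past, the tag and the current action.

### D.3 Lower Bound on the Excess Loss

Call a test step a *miss* if the action is not the key. Steps that are not misses contribute zero to $HZ$. A miss contributes 1 at an unmarked state and at least $-1$ at a marked state. Since $r\le1/4$,

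$$
H\,\mathbb EZ\ge\tfrac12\,\mathbb E[\text{number of misses}].\tag{16}
$$

Let $c_1,c_2,\dots$ be the coins at the successive steps where the key is played, padded with further independent coins. They are independent Bernoulli$(r)$ variables, and are independent of the live bits. Let $E$ be the event that the first $2B$ states are live and $c_1+\dots+c_B\ge N$.

By concavity, $1-\mu=1-\lambda+\lambda\rho\ge\rho^\lambda$. The first condition therefore has probability at least $\phi\rho^{2B\lambda}=\phi\rho^{2N}$.

For the second condition, write each coin as the product of independent Bernoulli$(\lambda)$ and Bernoulli$(\rho)$ variables. A binomial distribution with an integer mean has that mean as its median [Kaas and Buhrman, 1980]. So with probability at least $1/2$, at least $N$ of the $B$ Bernoulli$(\lambda)$ factors equal one. The first $N$ of these all survive the second factor with probability $\rho^N$. Hence

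$$
\mathbb P(E)\ge\phi\rho^{3N}/2=\Gamma/2.
$$

Let $F_1$ be the event of at least $B$ misses in the first $2B$ steps. Let $F_2$ be the event that the level at step $2B+1$ is $N$. If $E$ occurs and $F_1$ does not, the key is played at least $B$ times while the episode is live, so the level reaches $N$. Thus $E\subseteq F_1\cup F_2$.

Given $F_2$, each of the remaining $H-2B\ge2B$ steps is a miss with probability at least $1-1/Q\ge1/2$, by independence from the keys of level $N$. Therefore

$$
\mathbb E[\text{number of misses}]\ge B\,\mathbb P(F_1)+B\,\mathbb P(F_2)\ge B\,\Gamma/2.
$$

By (16) and $B\ge H/5$, the modified experiment has $\mathbb EZ\ge\Gamma/20$. In the original experiment,

$$
\mathbb EZ\ge\Gamma/20-4NMH/Q\ge\Gamma/25.
$$

For the last claim of the theorem, take $\rho=\phi=1$, let the expert be $\pi_\theta$, and use the zero-one loss. Labels at marked states now reveal keys. However, the learner sees them only after the round, so its actions in round $i$ are still independent of the keys of level $i-1$ under the caps. Every miss now costs 1, and the rest of the proof is unchanged. ∎

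### D.4 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $\gamma=\varepsilon/35$ and $\delta=\varepsilon/5$. Concavity gives

$$
\log\Big(1+\frac1{C\beta K}\Big)\ge\frac1C\log\Big(1+\frac1{\beta K}\Big).
$$

So an even $N$ of order $1+\beta b/\varepsilon+\log(1/\varepsilon)/\log(1+1/(\beta K))$ makes each middle term at most $\varepsilon/5$. Alternatively, $N=2H$ removes both terms. Take the smaller of these two values of $N$. A polynomial $M$ makes the last term at most $\varepsilon/5$. The excess loss is at most 1 on the failure event, so its expectation is at most $\varepsilon$.

For the lower bound, the case $K=b=0$ is trivial. Otherwise, suppose that $N\le H/16$ rounds suffice. The batch size is polynomial in $\log Q$, so the condition of Theorem 3 holds for all large $Q$. Hence $\Gamma\le25\varepsilon\le\sqrt\varepsilon<1$. This forces both

$$
N\ge\frac{\log(1/\varepsilon)}{6\log(1+1/(\beta K))}\qquad\text{and}\qquad N\ge\frac{\beta b}{125\,\varepsilon}.
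$$

Together with $N\ge1$ and the alternative $N>H/16$, these inequalities prove the claim. ∎
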